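\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\begin{document}
\allowdisplaybreaks
\title{A Short Proof of the AoI Regret Bound for GLR-CUCB Channel Scheduling in Non-Stationary Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning, failed uploads make client updates stale, and this staleness is measured by the Age of Information (AoI). For $M$ clients sharing $N$ channels whose means are constant on each of $C_T$ intervals, Li et al. bound the $T$-round AoI regret of the GLR-CUCB scheduler by $\mathcal{O}(M\sqrt{C_TNT\log^3T})$ if $C_T$ is known and by $\mathcal{O}(MC_T\sqrt{NT\log^3T})$ otherwise. Their argument imports a bandit analysis which shows, one breakpoint after another, that every change is detected in time. We prove both bounds for the same algorithm using only the Chernoff bound and Pinsker's inequality. The proof never asks whether a change is detected. As long as the detector is silent, every index is close to the current channel mean, so it suffices to cut time at breakpoints and restarts and to count the pieces. No assumption on the spacing or the size of the changes is needed. The identity that links AoI to channel means also gives the two lower bounds of Li et al. from a single construction.
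\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{synchronous} federated learning lets a server aggregate whichever client updates arrive in a round. Over wireless links, the arrivals depend on channels whose statistics are unknown and may change abruptly. The server must therefore learn which channels are reliable while keeping the AoI of each client small.

Fatale et al. \cite{fatale} studied this trade-off as a multi-armed bandit problem with one source and stationary channels. Prasad et al. \cite{prasad} considered several sources, and Song et al. \cite{song} considered non-stationary channels. Li et al. \cite{li} combined the two settings. Their final and main scheduling guarantee, \cite[Theorem 5]{li}, concerns GLR-CUCB, a combinatorial upper confidence bound policy that is restarted by a generalized likelihood ratio (GLR) test. That theorem is the subject of this paper.

Its proof has several layers. Li et al. bound the AoI in each interval by a count of scheduling mistakes, bound the count by the reward regret, and then invoke Zhou et al. \cite[Corollary 4.3]{zhou}. That corollary combines a stationary CUCB analysis with a recursion over the breakpoints, conditioned at each step on the timely detection of all earlier ones. The recursion uses the delay and false alarm estimates of Besson et al. \cite{besson}, whose threshold comes from the mixture martingales of Kaufmann and Koolen \cite{kk}. It also requires each interval to be long enough for the adjacent changes to be detected. The recent analysis of Gerogiannis et al. \cite{dal} is likewise organized around timely detection.

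Our route draws on a different line of work. The closest idea is due to Komiyama et al. \cite{komiyama}. For a single data stream, they bounded the error of an adaptive-window estimator without a detectability assumption, by noting that a large error would have made the window shrink. Gafni et al. \cite{gafni} also controlled the cost of undetected changes in mean tracking. Charging restarts to true changes is familiar from Auer et al. \cite{adswitch}. On the AoI side, Wang et al. \cite{wang} converted reward regret to AoI regret, for one transmission per round, by truncating runs of failures at a logarithmic length. We use a truncation of the same kind.

This paper contributes the following.
\begin{itemize}
\item We give a complete proof of \cite[Theorem 5]{li} from three short lemmas. It has no detection delays, no recursion over breakpoints and no imported regret bound. The spacing assumption of \cite{zhou} is dropped, and the constants do not depend on the size of the changes.
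\item We cover two points that the earlier argument leaves open. First, the GLR threshold in \cite{li} differs from the one analyzed in \cite{zhou}, and we work with the former. Second, a client can receive the wrong channel even when the right set of channels is scheduled, so we control the ranking within the set as well.
\item We derive the lower bounds \cite[Theorems 2 and 4]{li} together. The other two theorems of \cite{li}, on convergence and on M-Exp3, do not hold as stated, and we give a brief counterexample to each.
\end{itemize}

Section II fixes the model and the algorithm. Section III expresses AoI regret through channel means. Section IV contains the regret bounds, and Section V concludes. The appendices are not needed for the main theorem.

\section{SYSTEM MODEL}
We use the setting of \cite{li}. Throughout, $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, logarithms are natural and $T\ge3$.

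\subsection{Non-stationary Wireless Network}
There are $M$ clients and $N\ge M$ channels. In round $t\in[T]$, channel $k$ is Good (1) with probability $\mu_k(t)$ and Bad (0) otherwise, independently across channels and rounds. The horizon consists of $C_T$ fixed intervals, on each of which all means are constant. Let $\mu_{(r)}(t)$ be the $r$-th largest mean, and put
\begin{equation*}
\mu_{\min}=\min_{k,t}\mu_k(t),\quad
\Delta=\min_t\big(\mu_{(M)}(t)-\mu_{(M+1)}(t)\big),
\end{equation*}
with $\Delta=1$ if $N=M$. As in \cite{li}, where the gap is called $\Delta_{\min}$, both numbers are positive and are treated as constants in $\mathcal{O}(\cdot)$. The scheduler knows neither.

In each round the server assigns distinct channels $k_1(t),\dots,k_M(t)$ to the clients and then observes the states of these channels. The AoI of client $i$ starts at $a_i(0)=1$ and evolves as
\begin{equation}\label{eq:age}
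a_i(t)=\begin{cases}1,&\text{if channel $k_i(t)$ is Good},\\
a_i(t-1)+1,&\text{otherwise}.\end{cases}
\end{equation}

\subsection{Procedure of GLR-CUCB}
Let $\tau$ be the round of the latest restart. Suppose that channel $k$ has produced the observations $Z_1,\dots,Z_n$ since then, and write $\bar Z_{u:v}$ for the average of $Z_u,\dots,Z_v$. Its index in round $t$ is
\begin{equation}\label{eq:index}
U_k(t)=\bar Z_{1:n}+\sqrt{\frac{3\log(t-\tau)}{2n}},
\end{equation}
or $+\infty$ if $n=0$. With $\kl$ the Bernoulli relative entropy, its GLR statistics for $1\le s<n$ and their threshold are
\begin{align*}
G_{s,n}&=s\,\kl(\bar Z_{1:s},\bar Z_{1:n})+(n-s)\,\kl(\bar Z_{s+1:n},\bar Z_{1:n}),\\
\beta(n)&=(1+1/n)\log(3n^{3/2}/\delta).
\end{align*}
Algorithm 1 restates \cite[Algorithm 2]{li}. We take $\delta=1/T$, the value in \cite[Corollary 4.3]{zhou} on which \cite{li} relies. All we need about the threshold is that, for $2\le n\le T$,
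\begin{equation}\label{eq:beta}
\log(3n^{3/2}T)\le\beta(n)\le6\log T.
\end{equation}

\begin{algorithm}[htbp]
\caption{GLR-CUCB \cite{zhou,li}}
\begin{algorithmic}[1]
\REQUIRE $T,M,N,\alpha,\delta$
\STATE Set $\tau=0$ and $W=\lfloor N/\alpha\rfloor$.
\FOR{$t=1,\dots,T$}
\IF{$k=(t-\tau)\bmod W$ lies in $[N]$}
\STATE (Forced round) Select a random set of $M$ channels that contains $k$.
\ELSE
\STATE Select the $M$ channels with the largest indices.
\ENDIF
\STATE Give client $i$ the selected channel with the $r_i(t)$-th largest index, where $r_i(t)\in[M]$ and $r_i(t)\equiv i+t\pmod M$.
\STATE Store the states of the selected channels.
\IF{a selected channel, now with $n$ observations, has $G_{s,n}\ge\beta(n)$ for some $1\le s<n$}
\STATE (Restart) Erase all observations and set $\tau=t$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Problem Formulation And AoI Analysis}
\subsection{Problem Formulation}
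The oracle knows the current means and lets the clients take turns on the $M$ best channels. Under it, client $i$ succeeds with probability $p_i^*(t)=\mu_{(r_i(t))}(t)$ and has AoI $a_i^*(t)$. The AoI regret of a policy $\pi$ is
\begin{equation}
R_\pi(T)=\sum_{i=1}^M\sum_{t=1}^T\E[a_i(t)-a_i^*(t)].
\end{equation}

\noindent\textbf{Remark 1:} This is the oracle of the analysis in \cite[Section IV-B]{li}. It sees the means and not the realized states, against which regret would be linear already for two stationary channels. One may also read \cite{li} as always giving client $i$ the $i$-th best channel, and our upper bound covers that reading too. Indeed, $\Prob(a_i^*(t)>u)=\prod_{s=t-u+1}^t(1-p_i^*(s))$ for $u\le t$. A sum of termwise products of nonnegative sequences is largest when the sequences are ordered alike \cite{ruderman}, so fixed ranks can only increase the oracle's total expected AoI.

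\subsection{Problem Transformation}
Define the \emph{loss} of client $i$ in round $t$ as
\begin{equation*}
g_i(t)=p_i^*(t)-\mu_{k_i(t)}(t)\in[-1,1].
\end{equation*}
The next lemma reduces AoI regret to these losses. Its first part is a performance difference identity in the spirit of \cite{kakade}.

\begin{lemma}\label{lem:age}
There are deterministic weights $h_i(t)\in[1,1/\mu_{\min}]$ such that every policy satisfies
\begin{equation}\label{eq:identity}
R_\pi(T)=\sum_{i=1}^M\sum_{t=1}^Th_i(t)\,\E[g_i(t)a_i(t-1)].
\end{equation}
Moreover,
\begin{equation}\label{eq:transfer}
R_\pi(T)\le\frac1{\mu_{\min}^2}\sum_{i=1}^M\Big(1+2\log T\cdot\E\sum_{t=1}^Tg_i(t)^+\Big).
\end{equation}
\end{lemma}
\noindent\textit{Proof:} Fix a client and drop its subscript. The states in round $t$ are independent of the past and of the assignment, so \eqref{eq:age} gives
\begin{equation*}
\E[a(t)]=1+\E[(1-p^*(t)+g(t))\,a(t-1)].
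\end{equation*}
The same holds for the oracle with $g=0$. Hence $d(t)=\E[a(t)-a^*(t)]$ satisfies $d(0)=0$ and
\begin{equation*}
d(t)=(1-p^*(t))\,d(t-1)+\E[g(t)a(t-1)].
\end{equation*}
Unrolling and summing over $t$ gives \eqref{eq:identity}, with
\begin{equation*}
h(t)=\sum_{u=t}^T\prod_{s=t+1}^u(1-p^*(s))\in[1,1/\mu_{\min}].
\end{equation*}

Let $H=\lceil\log T/\mu_{\min}\rceil\le2\log T/\mu_{\min}$. Since $g(t)\le1$,
\begin{equation*}
g(t)a(t-1)\le Hg(t)^++(a(t-1)-H)^+.
\end{equation*}
An AoI above $u$ requires failures in the last $u$ rounds, which has probability at most $(1-\mu_{\min})^u$ under any policy. The last term therefore has mean at most $\sum_{u\ge H}(1-\mu_{\min})^u\le1/(\mu_{\min}T)$. Inserting this in \eqref{eq:identity} gives \eqref{eq:transfer}. \hfill$\blacksquare$

\section{CHANNEL SCHEDULING IN NON-STATIONARY ENVIRONMENTS}
We first record what no policy can avoid, and then prove the guarantee for GLR-CUCB.

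\subsection{Lower bound for both environments}
\begin{theorem}\label{thm:lower}
Let $N>M$ and $T\ge N-M+1$. There is a distribution over stationary channel configurations under which every policy has expected AoI regret at least $\sqrt{(N-M+1)T}/24$.
\end{theorem}
\noindent\textit{Proof:} Appendix A derives this from \eqref{eq:identity}.

A stationary configuration is piecewise-stationary, and drawing its states in advance gives a randomized adversary. Since $\sqrt{N-M+1}$ is at least both $(N-M)^2/N^{3/2}$ and $\sqrt{M/N}$, Theorem \ref{thm:lower} gives the orders in \cite[Theorems 2 and 4]{li} for $N>M$. When $N=M$, the first of those bounds is zero and the second can fail, as $N=M=1$ shows.

\subsection{Upper bound in the piecewise-stationary environment}
We use two standard facts. The average $\bar Z$ of $m$ independent Bernoulli$(\mu)$ variables satisfies the Chernoff bound
\begin{equation}\label{eq:chernoff}
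\Prob\big(m\,\kl(\bar Z,\mu)\ge x\big)\le2e^{-x},\qquad x\ge0,
\end{equation}
and Pinsker's inequality states that $\kl(x,y)\ge2(x-y)^2$. Since the claim is asymptotic in $T$, we assume in this subsection that
\begin{equation}\label{eq:large}
\sqrt T\ge20N\log T.
\end{equation}

We may generate the observations as follows. For each channel and each interval, draw in advance an infinite list of independent Bernoulli variables with the corresponding mean. Each use of the channel in that interval reads the next entry. Given the history, the unread entries remain independent with the same mean.

Let $\mathcal G$ be the event that, in every list, each run of consecutive entries that are read satisfies
\begin{equation}\label{eq:good}
m\,\kl(\bar Z,\mu)\le6\log T,
\end{equation}
where $m$ is the length of the run, $\bar Z$ its average and $\mu$ the mean of the list. An interval of length $\ell$ reads at most the first $\ell$ entries of each list, so there are at most $NT^2$ possible runs in all. By \eqref{eq:chernoff} and \eqref{eq:large}, $\Prob(\mathcal G^c)\le2NT^{-4}\le1/T$.

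Cutting $[T]$ after every restart divides it into \emph{epochs}. Cutting also between consecutive intervals divides it into \emph{blocks}. Thus the means and $\tau$ are constant within a block. The stored observations may still come from many earlier intervals, but the following lemma shows that they do no harm.

\begin{lemma}\label{lem:index}
On $\mathcal G$, if channel $k$ has been observed $m\ge1$ times in the current block before round $t$, then
\begin{equation*}
|U_k(t)-\mu_k(t)|\le\varepsilon(m):=5\sqrt{\frac{\log T}{m}}.
\end{equation*}
\end{lemma}
\noindent\textit{Proof:} Let $Z_1,\dots,Z_n$ be the stored observations of the channel. The last $m$ belong to the current block. Call their average $y$. By \eqref{eq:good},
\begin{equation*}
m\,\kl(y,\mu_k(t))\le6\log T.
\end{equation*}
No restart occurred when $Z_n$ was stored. So if $m<n$,
\begin{equation*}
m\,\kl(y,\bar Z_{1:n})\le G_{n-m,n}<\beta(n)\le6\log T,
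\end{equation*}
while $y=\bar Z_{1:n}$ if $m=n$. By Pinsker's inequality, both $\mu_k(t)$ and $\bar Z_{1:n}$ are within $\sqrt{3\log T/m}$ of $y$. The bonus in \eqref{eq:index} is at most $\sqrt{3\log T/(2m)}$, and $2\sqrt3+\sqrt{3/2}<5$. \hfill$\blacksquare$

Next we count the blocks. A false alarm only adds one block, so a crude union bound is enough.

\begin{lemma}\label{lem:blocks}
The expected number of blocks is at most $3C_T$.
\end{lemma}
\noindent\textit{Proof:} Call an epoch \emph{false} if it lies within one interval and ends in a restart. We claim that, given the history at its start, an epoch is false with probability at most $1/2$.

Let $Z_1,Z_2,\dots$ be the unread entries of one channel's current list, with mean $\mu$. As in \cite{besson}, we use that the pooled average minimizes the weighted sum of divergences:
\begin{equation*}
G_{s,n}\le s\,\kl(\bar Z_{1:s},\mu)+(n-s)\,\kl(\bar Z_{s+1:n},\mu).
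\end{equation*}
(The difference of the two sides is $n\,\kl(\bar Z_{1:n},\mu)$.) The two terms on the right are independent. By \eqref{eq:chernoff}, each is stochastically dominated by $\log2$ plus a standard exponential variable. Hence, for $x\ge\log4$,
\begin{equation*}
\Prob(G_{s,n}\ge x)\le4(1+x-\log4)e^{-x}\le4xe^{-x}.
\end{equation*}
Take $x=\log(3n^{3/2}T)\le\frac72\log T$. By \eqref{eq:beta}, \eqref{eq:large} and a union bound over channels and pairs $s<n\le T$, the epoch is false with probability at most
\begin{equation*}
N\sum_{n=2}^Tn\cdot\frac{14\log T}{3n^{3/2}T}\le\frac{28N\log T}{3\sqrt T}<\frac12.
\end{equation*}

Let $K\le T$ be the number of epochs. Summing the claim over the epochs that begin, the expected number of false ones is at most $\E[K]/2$. Every other epoch either crosses one of the $C_T-1$ breakpoints or is the last. Thus $\E[K]\le C_T+\E[K]/2$, that is, $\E[K]\le2C_T$. Finally, there are at most $K+C_T-1$ blocks. \hfill$\blacksquare$

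We can now prove \cite[Theorem 5]{li}, with explicit constants.

\begin{theorem}\label{thm:main}
Under \eqref{eq:large}, GLR-CUCB with $\delta=1/T$ and exploration rate $\alpha>0$ satisfies
\begin{equation}\label{eq:main}
R_\pi(T)\le\frac{M\log T}{\mu_{\min}^2}\Big(24\,\alpha T+1275\,\frac{C_TN\log T}{\alpha\Delta}\Big).
\end{equation}
If $C_T$ is known, the choice $\alpha=\sqrt{C_TN\log T/T}$ gives
\begin{equation*}
R_\pi(T)\le\frac{1300}{\mu_{\min}^2\Delta}\,M\sqrt{C_TNT\log^3T}.
\end{equation*}
If $C_T$ is unknown, the choice $\alpha=\sqrt{N\log T/T}$ gives
\begin{equation*}
R_\pi(T)\le\frac{1300}{\mu_{\min}^2\Delta}\,MC_T\sqrt{NT\log^3T}.
\end{equation*}
\end{theorem}
\noindent\textit{Proof:} Every policy has $\E[a_i(t)]\le1/\mu_{\min}$, which already gives \eqref{eq:main} when $\alpha>1/2$. So let $\alpha\le1/2$. Then $W>N$ and $N/(2\alpha)\le W\le N/\alpha$.

We use a simple fact about ranks:
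\begin{itemize}
\item[$(*)$] If $|U_k-\mu_k|\le\varepsilon$ for all $k$ in a set $A$, and $v$ is the $r$-th largest mean in $A$, then the channel with the $r$-th largest index in $A$ has mean at least $v-2\varepsilon$.
\end{itemize}
This holds because $r$ channels of $A$ have index at least $v-\varepsilon$. We also note that
\begin{equation}\label{eq:sum}
\sum_{m=1}^n2\varepsilon(m)\le20\sqrt{n\log T}.
\end{equation}
Let $q$ be the least positive integer with $2\varepsilon(q)<\Delta$, so that $q-1\le100\log T/\Delta^2$.

Assume $\mathcal G$, and fix a client $i$ and a block of length $\ell$. Divide the block into frames of $W$ rounds, numbered $0,1,\dots$, the last possibly incomplete. Each complete frame has $N$ forced rounds, which together observe every channel. We bound the sum of $g_i(t)^+$ over three kinds of rounds.

\noindent$\bullet$ \textbf{(Forced rounds)} These contribute at most their number, which is at most $N\lceil\ell/W\rceil\le2\alpha\ell+N$.

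\noindent$\bullet$ \textbf{(Unforced rounds before frame $q$)} Frame $0$ contributes at most $W$. In frame $m\ge1$, every channel has at least $m$ observations in the block. Lemma \ref{lem:index} and $(*)$ with $A=[N]$ then give $g_i(t)\le2\varepsilon(m)$. By \eqref{eq:sum}, the total is at most $W(1+200\log T/\Delta)$.

\noindent$\bullet$ \textbf{(Unforced rounds from frame $q$ on)} Every index is now within $\varepsilon(q)<\Delta/2$ of its mean, so exactly the $M$ best channels are selected. In the $j$-th such round, each of them has at least $q+j-1\ge j$ observations in the block. Lemma \ref{lem:index} and $(*)$, with $A$ the set of these channels, give $g_i(t)\le2\varepsilon(j)$. By \eqref{eq:sum}, the total is at most $20\sqrt{\ell\log T}\le10\alpha\ell+10\log T/\alpha$.

Put $B=N\log T/(\alpha\Delta)\ge1$. The three contributions add up to at most $12\alpha\ell+212B$. Sum over the blocks, apply Lemma \ref{lem:blocks}, and use $g_i(t)\le1$ outside $\mathcal G$. This yields
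\begin{equation*}
\E\sum_{t=1}^Tg_i(t)^+\le12\alpha T+636\,C_TB+1.
\end{equation*}
Now \eqref{eq:transfer} gives \eqref{eq:main}. The two special cases follow by substitution, since $\Delta\le1\le C_T$. \hfill$\blacksquare$

\noindent\textbf{Remark 2:} The two values of $\alpha$ are those of \cite[Corollary 4.3]{zhou}. The constants hidden in \cite[Theorem 5]{li} also involve $1/\mu_{\min}$ and $1/\Delta$, and in addition the inverse square of the smallest change. Condition \eqref{eq:large} takes nothing away from that theorem. It holds for all large $T$, and \cite{li} discards a term of order $C_TN^2\log T$ from \cite{zhou}, which already presupposes $T=\Omega(C_TN^3\log T)$.

\section{Conclusions}
The AoI regret bound for GLR-CUCB rests on three observations. AoI regret is a weighted sum of per-round losses, a silent GLR test certifies the indices, and the expected number of restarts is at most twice the number of intervals. None of them requires that a change be detected. For this reason the proof is short, and it applies to breakpoints of any size and spacing.

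\section*{Appendix A\\Proof of Theorem \ref{thm:lower}}
We apply the change-of-measure argument of Auer et al. \cite{auer}. Let $Q=N-M+1\ge2$ and $\epsilon=\frac16\sqrt{Q/T}\le\frac16$. Give $M-1$ channels the mean $\frac12+\epsilon$, and call the other $Q$ channels \emph{candidates}. Under $\Prob_0$ all candidates have mean $\frac12$. Under $\Prob_k$ the mean of candidate $k$ is raised to $\frac12+\epsilon$. We choose $k$ uniformly.

Every round uses at least one candidate. Reveal the observations one at a time, by round and then by client, and stop after the $T$-th use of a candidate. Let $n_k$ count the uses of candidate $k$ in this record, so that $\sum_kn_k=T$.

Under $\Prob_k$, a client's loss is $\epsilon$ on a candidate other than $k$, and zero on every other channel. Weights and ages in \eqref{eq:identity} are at least one, so the AoI regret is at least $\epsilon(T-\E_k[n_k])$.

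By the chain rule, the relative entropy of the law of the record under $\Prob_0$ with respect to its law under $\Prob_k$ is
\begin{equation*}
-\tfrac12\log(1-4\epsilon^2)\,\E_0[n_k]\le4\epsilon^2\,\E_0[n_k].
\end{equation*}
Total variation is at most the square root of half the relative entropy, by Pinsker's inequality. Since $0\le n_k\le T$,
\begin{equation*}
\E_k[n_k]\le\E_0[n_k]+T\epsilon\sqrt{2\,\E_0[n_k]}.
\end{equation*}
Averaging over $k$ and using the concavity of the square root,
\begin{equation*}
\frac1Q\sum_k\E_k[n_k]\le\frac TQ+T\epsilon\sqrt{\frac{2T}Q}\le\frac{3T}4.
\end{equation*}
The average regret is thus at least $\epsilon T/4=\sqrt{QT}/24$. \hfill$\blacksquare$

\section*{Appendix B\\The Remaining Theorems of Li et al.}
\textit{Convergence \cite[Theorem 1]{li}:} Take one client, an always Good channel, one exact gradient step per round, $F(w)=\cos w$ and $w_0=0$. In the notation of \cite{li}, the assumptions hold with $L=G=K=\lambda=1$ and $\sigma=0$. The iterates never move, so the optimality gap is always $2$. For $\eta=1/18$, the claimed bound is at most $2(35/36)^T+1/324<2$.

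\textit{M-Exp3 \cite[Theorem 3]{li}:} Take $M=1$, $N=2$ and $T=4n$. Both channels are Good through round $2n$ and Bad afterwards, except that one of them is Good in round $3n$. Earlier observations do not reveal which one. So for one of the two choices, any given policy misses that success with probability at least $1/2$. Its AoI is never below that of the better fixed channel, and after a miss it is larger by $n$ in each of the rounds $3n,\dots,4n$. The AoI regret is therefore at least $T^2/32$, which is not $\mathcal O(\sqrt T)$.

\end{document}
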